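# The Law of the Empirical Distribution of Many Correlated Normal Variables Determines Their Correlation in Asymptotic Dimension Two, but Not Always in Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical cumulative distribution function (ecdf) of many strongly correlated standard normal variables has a random limit, whose law is governed by the correlation matrix. This paper asks whether that law in turn determines the matrix, up to a relabeling of the variables and an error that vanishes in the scaled Frobenius norm. We show that it always does when the asymptotic dimension, the number of eigenvalues that grow in proportion to the number of variables, is at most two. In every higher dimension we construct different correlation structures with exactly the same limit law. No fixed number of independent replicates removes the ambiguity in all dimensions. On the other hand, the limit law always determines the limits of the scaled eigenvalues. It also determines the joint distribution of the correlations among three randomly chosen variables, though not always among four. It determines the whole structure under block correlation, and for an open dense set of structures in each finite dimension.

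**Keywords:** empirical null; identifiability; factor analysis; strong correlation; isospectral matrices; random projections

## 1 Introduction

When thousands of hypotheses are tested at once, the histogram of the z-scores is usually the first thing examined. Under strong correlation this histogram remains random however many tests there are (Efron, 2007). Efron (2010) and Schwartzman (2010) expressed the covariance function of the ecdf through the moments of the pairwise correlations. Azriel and Schwartzman (2015) went beyond second moments. Building on the factor model of Fan et al. (2012), they approximated the ecdf by a random normal mixture, and they tied the number of latent variables it needs to the asymptotic dimension $K$ of the correlation. Mixtures of this form underlie recent work on empirical nulls (Kim et al., 2026) and on the Benjamini–Hochberg procedure (Sun, 2026).

These results lead from the correlation to the histogram. It is natural to ask about the opposite direction: can two different correlation structures produce histograms with the same law? For a fixed number $p$ of variables they cannot, because finite normal mixtures are identifiable (Yakowitz and Spragins, 1968). As $p\to\infty$ that argument is lost. Theorem 1 of Azriel and Schwartzman (2015) settles the case $K=0$, since it shows that the ecdf tends to the standard normal distribution function $\Phi$ only under weak correlation. We have not found the general question in the literature.

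In this article we show that the answer changes between $K=2$ and $K=3$. If $K\le2$, the limit law of the ecdf determines the correlation matrix up to relabeling and an asymptotically negligible error. No regularity or genericity condition is needed, and the competing structure may have any dimension. For each $K\ge3$ this is false.

As an illustration, consider a three-factor model in which half of the loading vectors have length $1/2$ and the other half have length $3/4$. The directions $x=(x_1,x_2,x_3)$ of the short vectors have density $1+2x_1x_2$ with respect to the uniform distribution on the sphere. For the directions of the long vectors take either

- a. the density $1+x_1^2-x_2^2$, or
- b. the density $1+2x_1x_3$.

The two resulting correlation matrices stay apart under every relabeling. They even differ in the distribution of their $4\times4$ principal submatrices. Yet the two ecdfs have the same limit law.

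The closest earlier work is in tomography with unobserved viewing directions. Basu and Bresler (2000) prove uniqueness for planar objects under nondegeneracy conditions on their moments. Panaretos (2009, Theorem 3.1) states that a centered, bounded density on a ball in $\mathbb R^3$ is determined, up to an orthogonal map, by the law of its random two-dimensional projections. The limiting ecdf is a *one*-dimensional projection of the distribution of the loadings, along a vector of unobserved direction and length. It is also blurred by a noise whose variance depends on the loading. This blur cannot in general be removed from a given realization, because normal location-scale mixtures need not be identifiable even when the mixing measure has compact support (Nguyen and Nguyen, 2026). Our counterexamples use families of matrices with equal spectra, a device borrowed from the construction of isospectral manifolds (Gordon and Wilson, 1997).

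Section 2 describes the possible limits. Section 3 contains the uniqueness results and Section 4 the non-uniqueness results, with the examples behind them worked out in Section 5. Section 6 lists some open questions. The proofs are in the supplementary material that follows it.

## 2 Limits of correlation matrices

### 2.1 Definition

Let $(Z_1,\dots,Z_p)\sim N(0,R_p)$, where $R_p=(r_{ij})$ is a correlation matrix with eigenvalues $\lambda_1^{(p)}\ge\lambda_2^{(p)}\ge\cdots$. The ecdf is

$$\hat F_p(z)=\frac1p\sum_{i=1}^p I(Z_i\le z).$$

Following Azriel and Schwartzman (2015), let $\|R_p\|_2^{(p)}=p^{-1}(\sum_{i,j}r_{ij}^2)^{1/2}$. Let $\underline K$ and $\overline K$ count the indices $j$ for which the lower and the upper limit of $\lambda_j^{(p)}/p$, respectively, is positive. When they agree, their common value, possibly infinite, is the *asymptotic dimension*.

The ecdf ignores labels, so we compare matrices by

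$$D(R_p,R_p')=\min_\Pi\|R_p-\Pi R_p'\Pi^T\|_2^{(p)},$$

where $\Pi$ ranges over the permutation matrices.

**Definition 1**—A *loading distribution* is a Borel probability measure $\nu$ on the closed unit ball of $\ell^2$. Its *dimension* is that of the closed linear span of its support. Its *eigenvalues* $\theta_1\ge\theta_2\ge\cdots$ are those of $\Sigma_\nu=\int vv^T\nu(dv)$. Two loading distributions are *congruent* if a linear isometry between their spans carries one to the other.

Let $v_1,v_2,\dots$ be i.i.d. from $\nu$. Independently of them, let the coordinates of $W$ and $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d. $N(0,1)$. In the factor model

$$Z_i=\langle v_i,W\rangle+\sqrt{1-|v_i|^2}\,\varepsilon_i, \tag{1}$$

the variables are conditionally i.i.d. given $W$, with distribution function

$$F_\nu(z)=\int\Phi\left(\frac{z-\langle v,W\rangle}{\sqrt{1-|v|^2}}\right)\nu(dv). \tag{2}$$

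When $|v|=1$ the integrand is read as $I(\langle v,W\rangle\le z)$.

We compare loading distributions by the inner product version of the Gromov–Wasserstein distance (Mémoli, 2011; Gong et al., 2026),

$$d(\nu,\mu)^2=\inf E\{\langle v_1,v_2\rangle-\langle v_1',v_2'\rangle\}^2 .$$

Here $(v_1,v_1')$ and $(v_2,v_2')$ are independent draws from a coupling of $\nu$ and $\mu$, and the infimum is over couplings. Gluing couplings gives the triangle inequality.

The matrix $R_p$ is the Gram matrix of $p$ unit vectors. Let $\nu_p$ be their empirical distribution. We write $R_p\to\nu$ if $d(\nu_p,\nu)\to0$.

### 2.2 Convergence of the ecdf

Distribution functions carry the Lévy metric, and $\pi(F,G)$ denotes the Prokhorov distance between the laws of two random distribution functions. The next proposition only sets up the problem. It is essentially a form of the representation of Dovbysh and Sudakov (1982); see Panchenko (2010).

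**Proposition 1**

- i. $d(\nu_p,\nu_p')=D(R_p,R_p')$.
- ii. The following are equivalent: $d(\nu,\mu)=0$; the array $(\langle v_i,v_j\rangle)_{i<j}$ has the same law under $\nu$ and $\mu$; $\nu$ and $\mu$ are congruent.
- iii. Every sequence of correlation matrices has a subsequence that converges to a loading distribution. Every loading distribution is the limit of such a sequence.
- iv. If $R_p\to\nu$, then $\pi(\hat F_p,F_\nu)\to0$, and $\lambda_j^{(p)}/p\to\theta_j$ for every $j$.

In particular, if $R_p\to\nu$, then the asymptotic dimension is the dimension of $\nu$. Our question now takes the following form.

**Definition 2**—A loading distribution $\nu$ is *identifiable* if every loading distribution $\mu$ with $F_\mu\overset d=F_\nu$ is congruent to $\nu$.

### 2.3 Examples

Weak correlation means $R_p\to\delta_0$, and then $F_\nu=\Phi$. Exchangeable correlation $\rho\ge0$ has the limit $\delta_v$ with $|v|^2=\rho$. More generally, a purely atomic $\nu$ describes *block correlation*: there are finitely or countably many blocks, with constant correlation within each block and between each pair of blocks.

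## 3 What the ecdf determines

### 3.1 Quantities that are always determined

For $t\in\mathbb R^m$ let $X_t=\sum_{i<j}t_it_j\langle v_i,v_j\rangle$. Computing the characteristic function of (1) in two ways gives

$$E\prod_{i=1}^m\int e^{\mathrm it_iz}\,dF_\nu(z)=e^{-|t|^2/2}\,E e^{-X_t}. \tag{3}$$

By de Finetti's theorem, the left sides determine the law of $F_\nu$. Rescaling $t$ on the right produces the Laplace transform of the bounded variable $X_t$. Hence

$$F_\nu\overset d=F_\mu\iff\text{every }X_t\text{ has the same law under }\nu\text{ and }\mu. \tag{4}$$

The ecdf therefore sees the $\binom m2$ correlations among $m$ variables only through an $m$-parameter family of linear combinations.

**Theorem 1**—If $F_\nu\overset d=F_\mu$, then $\nu$ and $\mu$ have

- i. the same eigenvalues, and hence the same dimension;
- ii. the same distribution of the residual variance $1-|v|^2$;
- iii. the same joint distribution of $(\langle v_1,v_2\rangle,\langle v_1,v_3\rangle,\langle v_2,v_3\rangle)$.

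### 3.2 Dimension at most two

The following theorem is our main uniqueness result.

**Theorem 2**—Every loading distribution of dimension at most two is identifiable.

The proof works with the Hermite coefficients of the ecdf limit. Let $\nu$ be a loading distribution on $\mathbb R^K$, let $H_n$ be the monic Hermite polynomials orthogonal under $\Phi$, and let $a_n(w)$ be the value of $\int H_n\,dF_\nu$ at $W=w$. Then

$$\sum_{n\ge0}a_n(w)\frac{t^n}{n!}=\int\exp\{t\langle v,w\rangle-t^2|v|^2/2\}\,\nu(dv). \tag{5}$$

Thus $a_n$ is a polynomial of degree at most $n$, whose part of degree $n$ is $P_n(w)=\int\langle v,w\rangle^n\nu(dv)$. It satisfies

$$La_n=-na_n,\qquad L=\nabla^2-w\cdot\nabla. \tag{6}$$

If two loading distributions give the same law, their Hermite coefficients are related locally by an algebraic change of the latent variables. The task is to show that an orthogonal change will do. When $\theta_1>\theta_2$, the normal density of $W$ supplies a second conserved quadratic form besides $a_2$, and this is enough. When $\theta_1=\theta_2$ the two forms coincide. In that case we continue the polar angle to complex infinity, and use (6) to show that no nonlinear change can serve two different degrees $n$.

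### 3.3 Block and generic correlation

Borrowing a term from the theory of isometric immersions (Gromov, 1986), call a loading distribution on $\mathbb R^K$ *free* if, at some $w$, the $K(K+3)/2$ sequences

$$\{\partial_ia_n(w)\}_{n\ge1}\quad(1\le i\le K),\qquad\{\partial_i\partial_ja_n(w)\}_{n\ge1}\quad(1\le i\le j\le K)$$

are linearly independent.

**Theorem 3**

- i. Every purely atomic loading distribution, of finite or infinite dimension, is identifiable.
- ii. Let $K<\infty$. Every free loading distribution on $\mathbb R^K$ is identifiable. The free distributions form a weakly open and dense subset of the loading distributions on $\mathbb R^K$.

## 4 What the ecdf does not determine

### 4.1 A construction

We treat one or several replicates together. Given $q$ independent draws from $N(0,R_p)$, let $\hat F_p^{(q)}$ be the joint ecdf of the $p$ rows of the resulting $p\times q$ data matrix. If $R_p\to\nu$, it converges in law to

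$$F_\nu^{(q)}(z_1,\dots,z_q)=\int\prod_{k=1}^q\Phi\left(\frac{z_k-\langle v,W^{(k)}\rangle}{\sqrt{1-|v|^2}}\right)\nu(dv),$$

where the $W^{(k)}$ are independent copies of $W$. The proof is that of Proposition 1(iv), with $t_i\in\mathbb R^q$ and with $t_it_j$ replaced by $\langle t_i,t_j\rangle$.

Fix radii $0<\rho_1<\dots<\rho_J<1$. Let $A=(A_1,\dots,A_J)$ consist of symmetric $K\times K$ matrices with trace zero and eigenvalues in $[-1,1]$. Choose $j$ uniformly from $\{1,\dots,J\}$. Then choose a unit vector $x$ with density $1+x^TA_jx$ with respect to the uniform distribution $\sigma$ on the sphere. Let $\nu_A$ be the law of $\rho_jx$.

**Proposition 2**—Let $A$ and $A'$ be two such tuples.

- i. The distribution $\nu_A$ has dimension $K$. It is congruent to $\nu_{A'}$ if and only if $A_j'=OA_jO^T$ for all $j$, with a single orthogonal matrix $O$.
- ii. Let $q<K$. Suppose that
$$I\otimes T_0+\sum_{j=1}^JA_j\otimes T_j\quad\text{and}\quad I\otimes T_0+\sum_{j=1}^JA_j'\otimes T_j$$
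have the same eigenvalues for all symmetric $q\times q$ matrices $T_0,\dots,T_J$. Then $F^{(q)}_{\nu_A}\overset d=F^{(q)}_{\nu_{A'}}$.

For $q=1$ the condition says that $\sum_jt_jA_j$ and $\sum_jt_jA_j'$ have the same eigenvalues, with multiplicity, for all real $t_j$.

### 4.2 The threshold

**Theorem 4**

- i. For every $K\in\{3,4,\dots,\infty\}$ there are non-congruent loading distributions $\nu$ and $\mu$ of dimension $K$ with $F_\nu\overset d=F_\mu$.
- ii. For $K=3$ they can be chosen so that $(\langle v_i,v_j\rangle)_{1\le i<j\le4}$ has different laws under $\nu$ and $\mu$.
- iii. For $6\le K<\infty$ there is a continuum of pairwise non-congruent loading distributions of dimension $K$ whose ecdf limits all have the same law.

Part (ii) shows that Theorem 1(iii) cannot be extended to four variables. In terms of matrices, Theorems 2 and 4 read as follows.

**Corollary 1**—Let $R_p$ and $R_p'$ be sequences of correlation matrices, with ecdfs $\hat F_p$ and $\hat F_p'$.

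- i. If the sequence $R_p$ has $\overline K\le2$, then
$$\pi(\hat F_p,\hat F_p')\to0\iff D(R_p,R_p')\to0.$$
- ii. For every $K\in\{3,4,\dots,\infty\}$ there are two sequences of asymptotic dimension $K$ for which $\pi(\hat F_p,\hat F_p')\to0$ while $D(R_p,R_p')$ has a positive limit.

If the loadings are random and unobserved, as in (1), the coincidence in Theorem 4 is exact. The vector $(Z_1,\dots,Z_p)$ then has the same distribution under $\nu$ and $\mu$ for every $p$.

### 4.3 Replicates

The joint ecdf of several replicates records which observations belong to the same variable, so it is more informative than the separate ecdfs. Still, no fixed number of replicates is enough for all dimensions.

**Theorem 5**—For every $q\ge1$ there are non-congruent loading distributions $\nu$ and $\mu$, of a finite dimension that depends on $q$, with $F_\nu^{(q)}\overset d=F_\mu^{(q)}$.

## 5 Examples

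### 5.1 Two shells: asymptotic dimension 3

Take $J=2$ and define $A$ and $A'$ by

$$t_1A_1+t_2A_2=\begin{pmatrix}t_2&t_1&0\\t_1&-t_2&0\\0&0&0\end{pmatrix},\qquad t_1A_1'+t_2A_2'=\begin{pmatrix}0&t_1&t_2\\t_1&0&0\\t_2&0&0\end{pmatrix}. \tag{7}$$

These are models (a) and (b) of the Introduction. Both matrices have eigenvalues $0$ and $\pm(t_1^2+t_2^2)^{1/2}$, so $F_{\nu_A}\overset d=F_{\nu_{A'}}$. However, $A_1$ and $A_2$ have a common null vector, while $A_1'$ and $A_2'$ do not. Hence $\nu_A$ and $\nu_{A'}$ are not congruent.

The proof of Proposition 2 also applies without the noise term. So these two measures on $\mathbb R^3$ have the same law of projection onto a uniformly random direction.

### 5.2 Higher and infinite asymptotic dimension

For $3<K<\infty$, pad the matrices in (7) with zeros. The eigenvalues still agree. The common null spaces have dimensions $K-2$ and $K-3$, so the distributions are not congruent.

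For $K=\infty$, let $\kappa$ be an infinite dimensional loading distribution on a sphere of radius different from $\rho_1$ and $\rho_2$, in the orthogonal complement of $\mathbb R^3$. Put $\nu=(\nu_A+\kappa)/2$ and $\mu=(\nu_{A'}+\kappa)/2$. Then $F_\nu=(F_{\nu_A}+F_\kappa)/2$ with independent summands, and likewise for $\mu$, so the laws agree. A congruence preserves lengths, so it would carry $\nu_A$ to $\nu_{A'}$, which is impossible.

### 5.3 A continuum: asymptotic dimension 6

For $s\in[0,\pi/2]$ consider the Hermitian matrices

$$B_1=\begin{pmatrix}1&0&0\\0&0&0\\0&0&-1\end{pmatrix},\qquad B_2=\frac1{\sqrt2}\begin{pmatrix}0&\cos s&\mathrm i\sqrt2\sin s\\\cos s&0&\cos s\\-\mathrm i\sqrt2\sin s&\cos s&0\end{pmatrix}.$$

The matrix $t_1B_1+t_2B_2$ has trace zero and determinant zero, and its square has trace $2(t_1^2+t_2^2)$. Its eigenvalues are therefore $0$ and $\pm(t_1^2+t_2^2)^{1/2}$ for every $s$.

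Let $A_1,A_2$ be the same operators viewed on $\mathbb C^3=\mathbb R^6$, padded with zeros if $K>6$. The law of $F_{\nu_A}$ does not depend on $s$. But $\operatorname{tr}(A_1^2A_2^2)=2(1+\sin^2s)$, so different values of $s$ give non-congruent distributions.

### 5.4 Anticommuting matrices: any number of replicates

This example uses Clifford systems, whose inequivalent representations were exploited in geometry by Ferus et al. (1981). Given $q$, choose $h\ge1$ with $J=4h+1>q(q+1)/2$, and let $K=2^{4h}$, so that $K>q$. Put

$$A_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(4h-j)}\quad(j\le4h),\qquad A_J=A_1\cdots A_{4h}.$$

These $J$ matrices are symmetric, have square $I$, and anticommute. In particular they have trace zero. Let $A_j'=-A_j$. Since $A_1\cdots A_J=I$ and $A_1'\cdots A_J'=-I$, the distributions $\nu_A$ and $\nu_{A'}$ are not congruent.

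Any symmetric $q\times q$ matrices $T_1,\dots,T_J$ are linearly dependent, so $\sum_j\xi_jT_j=0$ for some unit vector $\xi$. The matrix $U=\sum_j\xi_jA_j$ is symmetric and orthogonal, and $UA_jU=2\xi_jU-A_j$. Conjugation by $U\otimes I$ therefore fixes $I\otimes T_0$ and changes the sign of $\sum_jA_j\otimes T_j$. By Proposition 2(ii), $F^{(q)}_{\nu_A}\overset d=F^{(q)}_{\nu_{A'}}$.

## 6 Summary and extensions

The limit law of the ecdf is a complete description of the correlation, up to relabeling, when the asymptotic dimension is at most two. This covers the exchangeable and two-block examples of Azriel and Schwartzman (2015), and any two-factor model such as the one in their data analysis. In higher dimension the law remains complete for block structures and, when the dimension is finite, for generic structures. It is not complete for all structures.

Three questions remain open. First, we do not have a classification of the non-identifiable distributions, even for $K=3$. Second, Theorem 5 shows that the number of replicates needed is unbounded in $K$, but our examples have very large dimension and we do not know the true order of growth. Third, Corollary 1(i) is obtained by compactness and gives no rate.

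## Supplementary Material

### S.1 Proof of Proposition 1

(i) A coupling of $\nu_p$ and $\nu_p'$ is given by $P/p$ with $P$ doubly stochastic. Its cost is

$$p^{-2}\{\operatorname{tr}R_p^2+\operatorname{tr}R_p'^2-2\operatorname{tr}(R_pPR_p'P^T)\}.$$

The last trace is the squared Frobenius norm of $R_p^{1/2}PR_p'^{1/2}$, so it is convex in $P$. By Birkhoff's theorem it is maximized at a permutation matrix. This argument is familiar from graph matching (Maron and Lipman, 2018).

(ii) Congruence implies $d=0$. If $d=0$, independent draws from nearly optimal couplings show that the arrays have the same law. The remaining implication is Lemma 4 of Panchenko (2010): if two i.i.d. sequences in $\ell^2$ have off-diagonal inner products with the same joint law, then their distributions are congruent.

(iii) Up to congruence we may take $\Sigma_\nu$ diagonal with nonincreasing entries. Then $\theta_j\le1/j$. If $\nu^{[k]}$ is the projection of $\nu$ onto the first $k$ coordinates, then

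$$d(\nu,\nu^{[k]})^2\le\sum_{j>k}\theta_j^2\le1/k. \tag{S1}$$

Put each $\nu_p$ in this form. The unit ball is compact and metrizable under coordinatewise convergence, so along a subsequence $\nu_p$ converges weakly in that topology to some $\nu$. The matrix $\Sigma_\nu$ is again diagonal with nonincreasing entries. Since $d$ is at most twice the quadratic Wasserstein distance, $d(\nu_p^{[k]},\nu^{[k]})\to0$ for each $k$. Now (S1) gives $d(\nu_p,\nu)\to0$.

Conversely, given $\nu$, draw $v_1,v_2,\dots$ from it, and set $r_{ij}=\langle v_i,v_j\rangle$ for $i\ne j$ and $r_{ii}=1$. Then $\nu_p$ is within $d$-distance $p^{-1/2}$ of the empirical distribution of $v_1,\dots,v_p$. The latter converges to $\nu$ in Wasserstein distance almost surely.

(iv) We have $F_{\nu_p}\overset d=\hat F_p$. These laws are tight because $E\hat F_p=\Phi$. If $d(\nu_p,\nu)\to0$, the right side of (3) converges, so every limit point is the law of $F_\nu$.

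On the $L^2$ space of a coupling of $\nu$ and $\mu$, the two inner product kernels define positive operators whose nonzero eigenvalues are those of $\nu$ and of $\mu$. Weyl's inequality gives $|\theta_j(\nu)-\theta_j(\mu)|\le d(\nu,\mu)$. Finally, $\theta_j(\nu_p)=\lambda_j^{(p)}/p$. ∎

### S.2 Proof of Theorem 1

(i) With $\Sigma_\nu$ diagonal,

$$a_2=\int(z^2-1)\,dF_\nu(z)=\sum_j\theta_j(W_j^2-1).$$

For $k\ge2$ its $k$th cumulant is $2^{k-1}(k-1)!\sum_j\theta_j^k$. These sums determine the $\theta_j$.

(ii) For $s>0$, reweight the probability measure in proportion to $e^{-sa_2}$. The $W_j$ become independent centered normal variables with variances $(1+2s\theta_j)^{-1}$. Hence, writing $v^{(j)}$ for the coordinates of $v$,

$$\frac{E\{e^{-sa_2}\int e^{\mathrm itz}dF_\nu(z)\}}{Ee^{-sa_2}}=\int\exp\Big[-\frac{t^2}2\Big\{1-|v|^2+\sum_j\frac{(v^{(j)})^2}{1+2s\theta_j}\Big\}\Big]\nu(dv).$$

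The left side depends only on the law of $F_\nu$. As $s\to\infty$, the right side tends to the Laplace transform of $1-|v|^2$ at $t^2/2$.

(iii) The vector $(t_1t_2,t_1t_3,t_2t_3)$ takes every value in the open positive octant. So (3) with $m=3$ determines the Laplace transform of the bounded triple on an open set. ∎

### S.3 Three lemmas

In this section and the next, $\nu$ has dimension $1\le K<\infty$ and $F_\mu\overset d=F_\nu$. By Theorem 1(i) we may regard both as measures on $\mathbb R^K$, with $\Sigma_\nu=\Sigma_\mu=\operatorname{diag}(\theta_1,\dots,\theta_K)$ positive definite.

Let $b_n$ and $Q_n$ be the analogues of $a_n$ and $P_n$ for $\mu$, and write $a=(a_n)_{n\ge1}$ and $b=(b_n)_{n\ge1}$. Then

$$a(W)\overset d=b(W),\qquad a_2(w)=b_2(w)=\sum_j\theta_j(w_j^2-1).$$

Compactly supported measures are determined by their moments. So, to prove congruence, it suffices to find an orthogonal $O$ with $P_n=Q_n\circ O$ for all $n$.

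**Lemma 1**—The maps $a$ and $b$ have the same range.

*Proof.* Each $a(w)$ lies in the support of the common law, so it is a coordinatewise limit of points $b(w^{(k)})$. Since $b_2(w^{(k)})$ is bounded, a subsequence of $w^{(k)}$ converges to some $w'$. Then $b(w')=a(w)$. The reverse inclusion follows by symmetry. ∎

Call a real analytic function on an open ball *algebraic* if it satisfies a nontrivial polynomial equation with polynomial coefficients. The next lemma is classical; see Ax (1971) for a much stronger result.

**Lemma 2**—Let $h_1,\dots,h_m$ be algebraic, with no difference $h_i-h_j$, $i\ne j$, constant. Then $e^{h_1},\dots,e^{h_m}$ are linearly independent over the algebraic functions.

*Proof.* Quotients of algebraic functions form a field that is closed under differentiation. Take a relation over this field with as few terms as possible; it has at least two. Divide by its first term and differentiate in any coordinate. The result is a shorter relation of the same kind, so each of its terms vanishes. Hence $g=e^h$ belongs to the field for some $h=h_i-h_j$ with $i\neq j$.

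On a generic line, $h$ and $g$ are nonconstant algebraic functions of one variable. They are thus meromorphic on a common compact Riemann surface, where $dh=dg/g$. The left side has a pole of order at least two, while the right side has only simple poles. This is a contradiction. ∎

**Lemma 3**—Suppose that the gradients $\nabla a_n$ span $\mathbb R^K$ at some point. Then there is an analytic diffeomorphism $\psi$ between nonempty connected open subsets of $\mathbb R^K$ such that $b\circ\psi=a$ and $|\psi(w)|^2-|w|^2$ is constant.

*Proof.* Choose indices $n_1=2,n_2,\dots,n_K$ for which the Jacobian of $\tilde a=(a_{n_1},\dots,a_{n_K})$ is not identically zero. Let $\tilde b=(b_{n_1},\dots,b_{n_K})$. Both maps are proper, so their critical values form a closed set, which is null by Sard's theorem. Choose an open ball $Y$ in the range of $\tilde a$ that avoids this set. Over $Y$ the two maps have finitely many inverse branches, $f_1,f_2,\dots$ and $g_1,g_2,\dots$, and their components are algebraic.

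Let $G=a\circ f_1$. For a Borel set $Y'\subset Y$, the vectors $a(W)$ and $b(W)$ lie in $G(Y')$ with the same probability. An analytic function that is not identically zero vanishes only on a null set. The change of variables formula therefore gives

$$\sum_{i:\,a\circ f_i\equiv G}|\det f_i'|\,e^{-|f_i|^2/2}=\sum_{j:\,b\circ g_j\equiv G}|\det g_j'|\,e^{-|g_j|^2/2}$$

almost everywhere on $Y$, and hence everywhere.

Group the terms whose exponents differ by a constant. By Lemma 2 the identity holds within each group. The group containing $f_1$ has a positive left side, so it also contains some $g_j$. Take $\psi=g_j\circ\tilde a$ on $f_1(Y)$. ∎

### S.4 Proof of Theorem 2

Dimension zero follows from Theorem 1(i). If $K=1$, then Lemma 1 and $a_2=b_2$ show that each $a(w)$ equals $b(w)$ or $b(-w)$. One alternative holds for infinitely many $w$, and hence identically. From now on let $K=2$.

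**Case 1: $\theta_1>\theta_2$.** Suppose first that the gradients $\nabla a_n$ nowhere span the plane. Then $a$ is constant on each level ellipse of $a_2$. By Lemma 1, $b(w)=a(w')$ for some $w'$, which lies on the same ellipse as $w$. Hence $a=b$.

Otherwise take $\psi$ from Lemma 3. It preserves $\theta_1w_1^2+\theta_2w_2^2$, and it preserves $w_1^2+w_2^2$ up to a constant. Therefore $\psi_i(w)^2=w_i^2+c_i$ for constants $c_1,c_2$. On a smaller connected open set we have $w_i\ne0$, $\psi_i\neq0$ and

$$\psi_i(w)=\epsilon_iw_i(1+c_i/w_i^2)^{1/2},\qquad\epsilon_i\in\{-1,1\}.$$

By analytic continuation, $b\circ\psi=a$ holds on a product of two half-lines. Replace $w$ by $sw$, divide the $n$th identity by $s^n$, and let $s\to\infty$. This gives $P_n(w)=Q_n(\epsilon_1w_1,\epsilon_2w_2)$ on an open quadrant, and hence everywhere.

**Case 2: $\theta_1=\theta_2$.** We may now rotate or reflect $\mu$ without disturbing $a_2=b_2$.

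*Step 1: Fourier expansion.* Write $w=r(\cos\omega,\sin\omega)$. The coefficient of $e^{\mathrm ik\omega}$ in $a_n$ vanishes unless $|k|\le n$ and $n-k$ is even. It is a polynomial $\sum_{j\le n}e_jr^j$, and (6) gives

$$(n-j)e_j=-\{(j+2)^2-k^2\}e_{j+2}.$$

Hence

$$a_n=\sum_kc_{n,k}\,\ell_{n,k}(r)e^{\mathrm ik\omega},\qquad b_n=\sum_kc'_{n,k}\,\ell_{n,k}(r)e^{\mathrm ik\omega},$$

where

$$\ell_{n,k}(r)=r^n-\frac{n^2-k^2}2\,r^{n-2}+\frac{(n^2-k^2)\{(n-2)^2-k^2\}}8\,r^{n-4}-\cdots$$

vanishes at $0$ to order exactly $|k|$. Taking logarithms, we get

$$\log\frac{\ell_{n,l}(r)}{\ell_{n,k}(r)}=\frac{l^2-k^2}2\left(\frac1{r^2}+\frac{n-1}{r^4}\right)+O(r^{-6}),\qquad r\to\infty. \tag{S2}$$

So when $|l|\ne|k|$, the rational function $\ell_{n,l}/\ell_{n,k}$ determines $n$.

The $c_{n,k}$ are the Fourier coefficients of $P_n$ on the unit circle. Writing $v=\rho(\cos\phi,\sin\phi)$, we have

$$c_{n,k}=2^{-n}\binom n{(n+k)/2}\int\rho^ne^{-\mathrm ik\phi}\,d\nu. \tag{S3}$$

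In particular $c_{n,-k}=\overline{c_{n,k}}$ and $c_{n,0}\ge0$.

*Step 2: the moduli agree.* The radius $|W|$ is a function of $a_2$. So $a_n(W)^2$ and $b_n(W)^2$ have the same conditional mean given $|W|$, that is,

$$\sum_k|c_{n,k}|^2\ell_{n,k}^2=\sum_k|c'_{n,k}|^2\ell_{n,k}^2.$$

The polynomials $\ell_{n,k}^2$ with $k\ge0$ vanish at $0$ to different orders, so they are linearly independent. Thus $|c_{n,k}|=|c'_{n,k}|$ for all $n$ and $k$.

Let $\mathcal N$ be the set of $n$ such that $c_{n,k}\ne0$ for some $k\ge1$, and let $k(n)$ be the largest such $k$. These are the same for $\nu$ and $\mu$. For $n\notin\mathcal N$ we have $a_n=b_n$, so we may assume that $\mathcal N$ is not empty.

Then $\mathcal N$ has at least two elements. Indeed, suppose that $c_{n,k}\ne0$ with $k\ge1$, while $c_{n+2j,k}=0$ for all $j\ge1$. By (S3),

$$\int\{1-(1-\rho^2)^m\}\rho^ne^{-\mathrm ik\phi}\,d\nu=0\quad\text{for all }m.$$

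Letting $m\to\infty$ gives $c_{n,k}=0$, a contradiction.

*Step 3: a branch at infinity.* Fix $r>0$ that is not a zero of any $\ell_{n,k}$, and define the Laurent polynomials

$$\alpha_n(\zeta)=\sum_kc_{n,k}\ell_{n,k}(r)\zeta^k,\qquad\beta_n(\zeta)=\sum_kc'_{n,k}\ell_{n,k}(r)\zeta^k.$$

Consider the algebraic set

$$\{(\zeta,\eta)\in(\mathbb C\setminus\{0\})^2:\ \alpha_n(\zeta)=\beta_n(\eta)\text{ for all }n\}.$$

By Lemma 1 and $a_2=b_2$, it has a point above every $\zeta$ on the unit circle. Its fibers above $\zeta$ are finite, because $\mathcal N$ is not empty. It therefore contains an irreducible curve on which $\zeta$ is not constant. By the Newton–Puiseux theorem there is a series $\eta(\zeta)=\gamma\zeta^e+\cdots$ in decreasing rational powers of $\zeta$, with $\gamma\ne0$, such that

$$\beta_n\{\eta(\zeta)\}=\alpha_n(\zeta)\quad\text{for all }n. \tag{S4}$$

For $n\in\mathcal N$ the right side contains a positive power of $\zeta$, so $e\ne0$. The sign of $e$ is the same for uncountably many $r$. Reflecting $\mu$ replaces $\eta$ by $1/\eta$, so we may assume that $e>0$ for these $r$. The leading terms of (S4) then give

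$$e=1,\qquad c'_{n,k(n)}\gamma^{k(n)}=c_{n,k(n)}\quad(n\in\mathcal N).$$

Thus $\gamma$ has only finitely many possible values, and $|\gamma|=1$ by Step 2. After rotating $\mu$, we have $\gamma=1$ for uncountably many $r$, and

$$c'_{n,\pm k(n)}=c_{n,\pm k(n)}\quad(n\in\mathcal N). \tag{S5}$$

*Step 4: the branch is the identity.* If $\eta(\zeta)=\zeta$ for one of these $r$, then $c_{n,k}=c'_{n,k}$ for all $n$ and $k$, and the proof is complete. Otherwise there is a rational $j>0$ such that, for uncountably many $r$,

$$\eta(\zeta)=\zeta\{1+\delta(r)\zeta^{-j}+\cdots\},\qquad\delta(r)\ne0.$$

Let $n\in\mathcal N$, $k=k(n)$ and $l=k-j$. The leading term of $\beta_n\{\eta(\zeta)\}-\beta_n(\zeta)$ is $k\,c_{n,k}\ell_{n,k}(r)\delta(r)\zeta^l$. By (S4) this difference equals $\alpha_n(\zeta)-\beta_n(\zeta)$. So $l$ is one of the frequencies of degree $n$, and

$$(c_{n,l}-c'_{n,l})\,\ell_{n,l}(r)=k\,c_{n,k}\,\ell_{n,k}(r)\,\delta(r)\ne0.$$

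By (S5), $|l|\ne k$.

Hence, for infinitely many $r$, the number $\delta(r)$ is a fixed nonzero multiple of $\ell_{n,k(n)-j}(r)/\ell_{n,k(n)}(r)$, and this holds for every $n\in\mathcal N$. These rational functions are therefore proportional. They all tend to $1$ at infinity, so they are equal. By (S2), $\mathcal N$ has only one element, which contradicts Step 2. ∎

### S.5 Proof of Theorem 3

(i) Let $S$ be the countable set of inner products between atoms of $\nu$, and suppose that $F_\mu\overset d=F_\nu$. By (4) with $m=2$, the inner product of two independent draws from $\mu$ also lies in $S$ almost surely.

Choose real $t_1,\dots,t_m$ that are algebraically independent over the countable field $\mathbb Q(S)$. The map $(s_{ij})\mapsto\sum_{i<j}t_it_js_{ij}$ is injective on arrays with entries in $S$. So (4) shows that $(\langle v_i,v_j\rangle)_{i<j\le m}$ has the same law under $\nu$ and $\mu$, for every $m$. Proposition 1(ii) gives congruence.

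(ii) Let $\nu$ be free. It has dimension $K$, since otherwise some directional derivative of every $a_n$ would vanish. Freeness at $w$ means that some minor is nonzero, and each minor is a polynomial in $w$. So $\nu$ is free at every $w$ in a dense open set.

Suppose that $F_\mu\overset d=F_\nu$. By Lemma 3, $b=a\circ\chi$ on a connected open set, where $\chi=\psi^{-1}$. After shrinking this set, we may assume that $\nu$ is free at every value of $\chi$. Applying (6) to both $b_n$ and $a_n$ gives, for every $n$,

$$0=\sum_{i,j}(\nabla\chi_i\cdot\nabla\chi_j-\delta_{ij})\,(\partial_i\partial_ja_n)\circ\chi+\sum_i(L\chi_i+\chi_i)\,(\partial_ia_n)\circ\chi.$$

By freeness, all the coefficients vanish. The Jacobian matrix of $\chi$ is thus orthogonal everywhere, so $\chi(w)=Ow+c$ with $O$ orthogonal. Moreover $c=L\chi+\chi=0$. Hence $b=a\circ O$, and $\mu$ is congruent to $\nu$.

Each minor is also a polynomial in finitely many moments of $\nu$, so the free distributions form an open set. For density, let $\nu_0$ put positive masses $m_l$ on finitely many points $u_l$ such that the matrices $u_lu_l^T$ span the symmetric matrices. Choose $w$ so that the numbers $\langle u_l,w\rangle$ are distinct. By (5), a linear relation among the derivatives at $w$ consists of a symmetric matrix $C$ and a vector $c$ such that

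$$\sum_lm_l\,(t^2u_l^TCu_l+t\,c^Tu_l)\exp\{t\langle u_l,w\rangle-t^2|u_l|^2/2\}=0\quad\text{for all }t.$$

By Lemma 2, $u_l^TCu_l=c^Tu_l=0$ for all $l$, so $C=0$ and $c=0$. Thus $\nu_0$ is free.

For any $\nu$, the corresponding minor of $(1-\epsilon)\nu+\epsilon\nu_0$ is a polynomial in $\epsilon$ that is nonzero at $\epsilon=1$. So this mixture is free for all but finitely many $\epsilon$. ∎

### S.6 Proof of Proposition 2

(i) The support of $\nu_A$ consists of $J$ spheres of different radii. An isometry preserves each sphere, and the density on the $j$th sphere determines $A_j$.

(ii) Let $w$ be a $K\times q$ matrix of rank $q$, and let $g$ be a bounded measurable function on $\mathbb R^q$. The matrix

$$M(w)=\int g(w^Tx)\,xx^T\sigma(dx)$$

satisfies $M(Ow)=OM(w)O^T$ for every orthogonal $O$. In particular, it commutes with every orthogonal map that fixes the columns of $w$. Hence $M(w)=\alpha I+wBw^T$, where the scalar $\alpha$ and the symmetric $q\times q$ matrix $B$ are unique and depend on $w$ only through $w^Tw$. Since $\operatorname{tr}A_j=0$,

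$$\int g(w^Tx)(1+x^TA_jx)\,\sigma(dx)=K\alpha+\operatorname{tr}(Bw^Tw)+\operatorname{tr}(Bw^TA_jw).$$

On the $j$th sphere apply this with $g(y)=\prod_k\Phi\{(z_k-\rho_jy_k)/(1-\rho_j^2)^{1/2}\}$. It follows that $F^{(q)}_{\nu_A}$ is a function, the same for all $A$, of

$$(\mathbf W^T\mathbf W,\ \mathbf W^TA_1\mathbf W,\ \dots,\ \mathbf W^TA_J\mathbf W),$$

where $\mathbf W$ has columns $W^{(1)},\dots,W^{(q)}$. For small symmetric $T_0,\dots,T_J$, the moment generating function of this tuple is

$$\det\Big(I-2I\otimes T_0-2\sum_jA_j\otimes T_j\Big)^{-1/2}.$$

By assumption it is the same for $A$ and $A'$. ∎

### S.7 Proofs of Theorems 4 and 5 and Corollary 1

Sections 5.1 and 5.2 prove Theorem 4(i), Section 5.3 proves Theorem 4(iii), and Section 5.4 proves Theorem 5.

For Theorem 4(ii), use the pair (7) and consider

$$\tau=E\{\langle v_4,v_1\rangle\langle v_1,v_2\rangle\langle v_2,v_3\rangle\langle v_3,v_4\rangle^3\}=\operatorname{tr}(\Sigma_\nu^2N).$$

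Here $N_{ij}=\sum_{k,l,m}\Gamma_{iklm}\Gamma_{jklm}$, and $\Gamma$ is the tensor of fourth moments of $\nu=\nu_A$.

Put $s=(\rho_1^2,\rho_2^2)^T$ and $u=(\rho_1^4,\rho_2^4)^T$, and let $S=s_1A_1+s_2A_2$ and $M=u_1A_1+u_2A_2$. The moments of the uniform distribution on the sphere give

$$\Sigma_\nu=c_1I+\tfrac1{15}S,\qquad P_4(w)=|w|^2\,w^TGw,\qquad G=c_2I+\tfrac2{35}M,$$

where $c_1$ and $c_2$ depend only on the radii. Thus $\Gamma$ is the symmetrization of $I\otimes G$, and contracting indices gives

$$36N=3\operatorname{tr}(G^2)I+6\operatorname{tr}(G)G+33G^2.$$

So $\tau$ is a fixed positive multiple of $\operatorname{tr}(S^2M^2)$, plus a function of traces of products of at most three factors $S$ and $M$. The latter traces are determined by the eigenvalues of the matrices $t_1S+t_2M$, so they are the same for $A$ and $A'$.

By (7), $\operatorname{tr}(S^2M^2)$ equals $2|s|^2|u|^2$ for $A$, and $|s|^2|u|^2+\langle s,u\rangle^2$ for $A'$. These values differ because $s$ and $u$ are not parallel. Hence $\tau$ differs too.

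For Corollary 1(i), Proposition 1 shows that every subsequence has a further subsequence along which $R_p\to\nu$ and $R_p'\to\mu$. Along it,

$$D(R_p,R_p')\to d(\nu,\mu),\qquad\pi(\hat F_p,\hat F_p')\to\pi(F_\nu,F_\mu).$$

The dimension of $\nu$ is at most two. By Theorem 2, Proposition 1(ii) and (4), the two limits vanish together, which proves the equivalence. For part (ii), apply Proposition 1 to sequences that converge to the distributions of Theorem 4(i). ∎
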